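# Tight Bounds for Depth-Bounded Epistemic Planning without Factual Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Bolander, Burigana and Montali search for epistemic plans under a bound $b$ on reasoning depth, and they bound the running time by a tower of $b+1$ exponentials. We determine how far this can be improved when actions do not change facts, a case in which plan existence is still undecidable. On every fixed task of this kind, their basic algorithm APPROX-IBDS visits only $2^{O(b^2)}$ states, each of size $2^{O(b^2)}$. One fixed S5 task attains $2^{\Omega(b^2)}$ for both quantities. Deciding whether a task without factual change has a plan within depth $b$ is $\Sigma_b^p$-complete for each $b\ge 1$, and PSPACE-complete when $b$ is given in unary. In contrast, their refined algorithm MIXED-IBDS can still need a tower of height $b-O(1)$. We give solvable tasks on which it takes non-elementary time, while APPROX-IBDS generates at most seven nodes. Finally, the $2^{O(b^2)}$ bound extends to factual change when the effects of propositional events commute, whereas any two non-commuting effects, together with the identity, suffice to restore the tower.

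## 1 Introduction

*Epistemic planning* asks for a sequence of actions that brings about a goal concerning what agents know, including what they know about each other. In the formulation based on dynamic epistemic logic (DEL), states are Kripke models and actions are event models (Bolander and Andersen 2011). Plan existence is undecidable. It stays so for *purely epistemic* actions, which change knowledge but no facts (Aucher and Bolander 2013), even with preconditions of modal depth one (Achilleos 2026).

Bolander, Burigana and Montali (2025), henceforth BBM, respond by treating reasoning depth as a budget. Their algorithm APPROX-IBDS tries bounds $b$ in increasing order. It stores states only up to bounded bisimilarity and charges every action its modal depth. Propositional actions are free, so a bound on depth does not bound plan length. Their refinement MIXED-IBDS waives the charge for as long as the stored state is bisimilar to the true one, and is faster on average on their benchmarks. BBM bound the cost of an iteration by a tower of $b+1$ exponentials.

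Better bounds are known when *all* actions are propositional and purely epistemic. Such actions commute (Löwe, Pacuit and Witzel 2011), and their iterates stabilise up to bounded bisimilarity (Sadzik 2006). Plan existence is then PSPACE-complete (Bolander, Jensen and Schwarzentruber 2015; Charrier, Maubert and Schwarzentruber 2016). With factual change, propositional planning is decidable (Yu, Wen and Liu 2013) but non-elementary (see Bolander et al. 2020). For purely epistemic tasks that also have modal preconditions, we know of no earlier general bound below the tower.

We make four contributions.

1. On fixed purely epistemic tasks, the worst-case number of states visited by APPROX-IBDS and their worst-case size are both $2^{\Theta(b^2)}$ (Theorems 1 and 3).
2. On purely epistemic tasks, each unit of reasoning depth costs exactly one level of the polynomial hierarchy (Theorem 2).
3. On purely epistemic tasks, MIXED-IBDS can be non-elementarily slower than APPROX-IBDS (Theorem 4), while it is at most exponentially faster (Corollary 1).
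4. For any repertoire of propositional effects containing the identity, the $2^{O(b^2)}$ bound holds for all tasks over the repertoire exactly when its effects commute. Otherwise, some task has a tower of height $b-O(1)$ (Theorem 5 and Corollary 2).

The upper bounds hold for arbitrary accessibility relations, and all lower bounds hold in S5.

## 2 Preliminaries

**Dynamic Epistemic Logic.** Formulas are built from finitely many atoms using Boolean connectives and operators $\Box_i$, one for each of finitely many agents. We write $\Diamond_i$ for the dual of $\Box_i$, and $md(\phi)$ for the modal depth of $\phi$. A *model* $M=(W,R,L)$ has finitely many worlds, a relation $R_i$ for each agent, and a *label* $L(w)$, a set of atoms, for each world. A *state* is a model with an actual world.

An *action* $\alpha$ has finitely many events, one of them actual, relations $Q_i$ on events, and formulas $pre(e)$ and $post(e,p)$. Its depth $md(\alpha)$ is the largest depth of these formulas. It is *propositional* if $md(\alpha)=0$, and *modal* otherwise. It is *purely epistemic* if $post(e,p)=p$ for all $e$ and $p$.

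The model $M\otimes\alpha$ has as worlds the pairs $(w,e)$ with $w\models pre(e)$. Its relations are defined componentwise, and $(w,e)$ has label $\{p\mid w\models post(e,p)\}$. The action is *applicable* in a state $s$ if the actual world and the actual event form such a pair. That pair is then the actual world of $s\otimes\alpha$.

For $\pi=\alpha_1\dots\alpha_l$, let $md(\pi)=\sum_j md(\alpha_j)$. A *history* of $\pi$ is a tuple $(w,e_1,\dots,e_l)$, where $w\in W$ and $e_j$ is an event of $\alpha_j$. It *survives* if it is a world of $M\otimes\pi$.

**Epistemic Planning.** A *task* is a triple $T=(s_0,\mathcal A,\phi_g)$ consisting of a state, a finite set of actions and a goal formula. It is *S5* if all its relations are equivalences, and *purely epistemic* if all its actions are. A *solution* is a sequence $\pi$ over $\mathcal A$ that is applicable in $s_0$ and satisfies $s_0\otimes\pi\models\phi_g$. We call an applicable sequence *$b$-admissible* if $md(\pi)+md(\phi_g)\le b$.

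**Bisimulations and Contractions.** We write $\sim$ for bisimilarity and $\sim_h$ for $h$-bisimilarity. Two states are $h$-bisimilar iff they satisfy the same formulas of depth at most $h$ (Blackburn, de Rijke and Venema 2001). Product update preserves $\sim$. We also need the following results.

**Proposition 1** (Bolander and Lequen 2022). *Let $s\sim_h t$ and $md(\alpha)\le h$. Then $\alpha$ is applicable in $s$ iff it is applicable in $t$, and in that case $s\otimes\alpha\sim_{h-md(\alpha)}t\otimes\alpha$.*

**Proposition 2** (BBM, Theorems 2 and 3). *The canonical $h$-contraction $\lfloor s\rfloor_h$ is $h$-bisimilar to $s$ and has the fewest worlds among all such states. Moreover, $\lfloor s\rfloor_h=\lfloor t\rfloor_h$ iff $s\sim_h t$.*

The quotient of $s$ by $\sim_h$ is $h$-bisimilar to $s$. Hence $\lfloor s\rfloor_h$ has at most as many worlds as $s$ has $\sim_h$-classes.

**Iterative Bound-Deepening Search.** Both algorithms run a breadth-first graph search, called an *iteration*, for $b=md(\phi_g),\,md(\phi_g)+1,\dots$, until they reach a state satisfying the goal. A node is a pair $(s,h)$, and the root is $(\lfloor s_0\rfloor_b,b)$. A node has a child for each applicable $\alpha$ with $h\ge md(\alpha)+md(\phi_g)$.

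- In APPROX-IBDS, the child is $(\lfloor s\otimes\alpha\rfloor_{h'},h')$, where $h'=h-md(\alpha)$.
- In MIXED-IBDS, the root is *exact* if $\lfloor s_0\rfloor_b\sim s_0$. The child of an exact node is $(\lfloor s\otimes\alpha\rfloor_h,h)$, and it is exact if $\lfloor s\otimes\alpha\rfloor_h\sim s\otimes\alpha$. Children of inexact nodes are inexact and are computed as in APPROX-IBDS.

Both algorithms are sound. If there is a solution of length $l$, they succeed by the bound $l\cdot\max_\alpha md(\alpha)+md(\phi_g)$ (BBM, Theorems 4 and 5). Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. On a fixed task, BBM's Theorem 6 bounds the time of an iteration by $\mathrm{tow}(b+O(1))$.

As in the proof of that theorem, we take each state to be expanded at most once. Each operation on states takes time polynomial in their size, $|T|$ and $b$, with the nested names of worlds stored in shared form.

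By Propositions 1 and 2, the nodes reachable in APPROX-IBDS form the *search space*
$$\mathcal S_T(b)=\{(\lfloor s_0\otimes\pi\rfloor_{b-md(\pi)},\ b-md(\pi))\mid \pi\text{ is $b$-admissible}\}.$$
On an unsolvable S5 task, the iteration generates all of $\mathcal S_T(b)$. Indeed, BBM name the actual world of $\lfloor s\rfloor_h$ by a signature whose nesting depth is exactly $h$ when $s$ is reflexive. So the test for repeated states never identifies nodes with different bounds.

## 3 Counting Events

An admissible sequence has at most $b$ modal actions, but arbitrarily many propositional ones. We show that when the latter commute, only a few counters matter between consecutive modal actions.

**Definition 1** (Effects). The *effect* of an event $e$ of a propositional action is the partial function $f_e$ on labels that is defined on $\lambda$ iff $\lambda\models pre(e)$, with value $\{p\mid\lambda\models post(e,p)\}$. A task is *commutative* if the effects of all events of its propositional actions commute pairwise, as partial functions. An *exponent* of the task is a number $q\ge1$ such that $f_e^{2q}=f_e^q$ for all these effects.

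An exponent always exists, since the partial functions on labels form a finite monoid. The definition puts no restriction on modal actions.

**Example 1.** In a purely epistemic task, every effect is a restriction of the identity, so the task is commutative with exponent 1. Events with precondition $\top$ that flip sets of atoms commute, with exponent 2. The test $p$ and the assignment $p:=\top$ do not commute.

For this section, fix a commutative task with exponent $q$. Assume that distinct actions have disjoint sets of events, and let $N\ge2$ bound the total number of events. Put $t_h=q(2N)^h$. For natural numbers, let
$$k\equiv_h k'\quad\text{iff}\quad k=k',\ \text{ or }\ k,k'\ge t_h\text{ and }k\equiv k'\pmod q.$$
This equivalence is compatible with addition, and each class has a member below $2t_h$. We extend it to vectors coordinatewise.

**Lemma 1.** *Let $k\equiv_{h+1}k'$ and $k=k_1+\dots+k_n$, where $n\le N$. Then $k'=k_1'+\dots+k_n'$ for some $k_j'\equiv_h k_j$.*

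*Proof.* The case $k=k'$ is trivial. Otherwise, $k,k'\ge 2Nt_h$. Replace each $k_j$ by the least member of its $\equiv_h$-class. The resulting sum $\hat k$ satisfies $\hat k<2Nt_h\le k'$ and $\hat k\equiv k'\pmod q$. Some $k_j$ is at least $t_h$, and hence so is its replacement. Add $k'-\hat k$ to that replacement. ∎

A *block* is a possibly empty sequence of propositional actions. For a sequence $\bar e$ of events, its *count vector* $\#\bar e$ records how often each event occurs. For purely epistemic blocks, the next lemma is essentially the counting argument behind the results of Sadzik (2006) and Charrier, Maubert and Schwarzentruber (2016).

**Lemma 2.** *Let $(w,\bar e)$ and $(w,\bar e')$ be histories of blocks $\rho$ and $\rho'$ over the same model, with $\#\bar e\equiv_h\#\bar e'$. Then one survives iff the other does, and in that case they are $h$-bisimilar.*

*Proof.* Survival and label are determined by applying the composite of the effects to $L(w)$. The effects commute, and $k\equiv_h k'$ implies $f_e^k=f_e^{k'}$ because $t_h\ge q$. So the two composites are equal. This proves the claim about survival, equality of labels, and the case $h=0$.

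Let $h>0$, and let $(v,\bar d)$ be an $i$-successor of $(w,\bar e)$. For each event $e$, partition its occurrences in $\bar e$ according to the $Q_i$-successor of $e$ found at the same position of $\bar d$. There are at most $N$ parts. By Lemma 1, we can partition the occurrences of $e$ in $\bar e'$ into parts of $\equiv_{h-1}$-equivalent sizes. Replace the occurrences in each part by the corresponding successor of $e$.

This gives a componentwise $Q_i$-successor $\bar d'$ of $\bar e'$. Summing over $e$, we get $\#\bar d\equiv_{h-1}\#\bar d'$. By induction, $(v,\bar d')$ survives and is $(h-1)$-bisimilar to $(v,\bar d)$. The back condition is symmetric. ∎

Every sequence decomposes uniquely as $\rho_0\beta_1\rho_1\dots\beta_k\rho_k$, with blocks $\rho_j$ and modal actions $\beta_j$. Consider two sequences with the same $\beta_1,\dots,\beta_k$. Call two of their histories *similar* if they have the same initial world, the same event at each $\beta_j$, and $\equiv_b$-equivalent count vectors in corresponding blocks.

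**Lemma 3.** *Let $x$ and $x'$ be similar histories of $\pi$ and $\pi'$, with $md(\pi)\le b$. Then one survives iff the other does, and in that case $x\sim_{b-md(\pi)}x'$.*

*Proof.* We proceed along the decomposition. Suppose that corresponding prefixes $y,y'$ survive and satisfy $y\sim_h y'$, where $h$ is $b$ minus the depth used so far.

If the next blocks contribute $\bar e$ and $\bar e'$, then Proposition 1 and Lemma 2 give
$$(y,\bar e)\sim_h(y',\bar e)\sim_b(y',\bar e'),$$
where each of the three survives iff the others do. Here we apply Proposition 1 with the indicated worlds and events taken as actual. If the next action is $\beta_j$, both histories use the same event, and Proposition 1 lowers $h$ by $md(\beta_j)$. ∎

Call a sequence *reduced* if each of its blocks lists actions in a fixed order and uses each action fewer than $2t_b$ times.

**Lemma 4.** *For every $b$-admissible $\pi$, some reduced $b$-admissible $\pi'$ yields the same node of $\mathcal S_T(b)$. If $\pi$ is a solution, so is $\pi'$.*

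*Proof.* Sort each block, and replace each multiplicity by the least member of its $\equiv_b$-class. The actual histories of $\pi$ and $\pi'$ are similar, so Lemma 3 and Proposition 2 give the first claim. The second follows from $b-md(\pi)\ge md(\phi_g)$. ∎

**Theorem 1** (Upper bound). *Let $T$ be commutative with exponent $q$, at most $N\ge2$ events, and initial world set $W$. Put*
$$K=(N+1)^b\,\bigl(2q(2N)^b\bigr)^{N(b+1)}.$$
*Then $|\mathcal S_T(b)|\le K$, and every state in $\mathcal S_T(b)$ has at most $|W|K$ worlds. The iteration of APPROX-IBDS with bound $b$ takes time $(|T|K)^{O(1)}$.*

*Proof.* A reduced admissible sequence is determined by at most $b$ modal actions and at most $N(b+1)$ multiplicities below $2t_b$. So there are at most $K$ such sequences, and Lemma 4 bounds the number of nodes.

Likewise, the histories of one admissible sequence $\pi$ fall into at most $|W|K$ similarity classes. By Lemma 3, this bounds the number of $\sim_{b-md(\pi)}$-classes in $s_0\otimes\pi$, and hence the number of worlds in its contraction. The time bound follows. ∎

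For a fixed task, $K=2^{O(b^2)}$. For purely epistemic tasks in general, the running time is $|T|^{O(1)}N^{O(N(b+1)^2)}$. The numbers of agents and atoms enter only through the polynomial factor.

## 4 Complexity of Plan Existence

*Depth-$b$ plan existence* asks whether a given task has a $b$-admissible solution.

Several of our constructions use the following state. For a set $P$ of atoms, $I(P)$ has an actual world $w_0$ with empty label, and a world $w_p$ with label $\{p\}$ for each $p\in P$. A special agent $o$ has the total relation. Throughout the paper, every unspecified relation is the identity, and every unspecified postcondition is trivial. Thus, after a sequence of updates, $\Diamond_o p$ tests whether $w_p$ has survived the events of the current history.

**Theorem 2** (Complexity). *For purely epistemic tasks, depth-$b$ plan existence is $\Sigma_b^p$-complete for each fixed $b\ge1$. It is PSPACE-complete when $b$ is part of the input, in unary. Hardness holds for S5 tasks with propositional actions and $b$ agents.*

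*Proof. Membership for fixed $b$.* Consider the following problem $E_d$. We are given a purely epistemic task, a sequence $\pi$, a history $x$ of $\pi$, and a formula $\phi$ with $md(\pi)+md(\phi)\le d$. We ask whether $x$ survives and satisfies $\phi$. We show by induction that $E_d\in\Delta_d^p$ for $d\ge1$.

We check the preconditions along $x$ from left to right, and then check $\phi$. Labels never change, so it suffices to evaluate each outermost subformula $\Box_i\psi$ at the appropriate prefix $(w,\bar e)$ of $x$. The corresponding prefix $\pi'$ of $\pi$ satisfies $md(\pi')+md(\psi)\le d-1$. The subformula is false iff some componentwise $i$-successor $(v,\bar e')$ survives and satisfies $\neg\psi$.

If $d=1$, then $\pi'$ and $\psi$ are propositional. For each $v$ with $wR_iv$ and $v\models\neg\psi$, we check separately at each position whether some successor event has a precondition true at $v$. This takes polynomial time. If $d\ge2$, we guess $(v,\bar e')$ and solve an instance of $E_{d-1}$. By induction, this is a $\Sigma_{d-1}^p$ query, and so $E_d\in\Delta_d^p$.

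For fixed $b$, reduced admissible sequences have polynomial length. By Lemma 4, it suffices to guess one and verify it using $E_b$. This places the problem in $\Sigma_b^p$.

*Membership for unary $b$.* Guess a reduced sequence with multiplicities written in binary. Represent a history by its initial world, its events at modal actions, and the count vector of each block. This takes polynomial space. By Lemma 3, the representation determines survival and the truth of all formulas that we evaluate.

A block is survived iff the initial world satisfies the precondition of every event with positive count. The count vectors of the componentwise $Q_i$-successors of $\bar e$ are exactly the column sums of the nonnegative integer matrices that are supported on $Q_i$ and have row sums $\#\bar e$. We can enumerate these matrices in polynomial space. The recursive evaluation above nests at most $b$ box evaluations, so it runs in polynomial space on these representations.

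*Hardness.* We adapt the encoding of quantifiers by semi-private announcements used for model checking by van de Pol, van Rooij and Szymanik (2018) and de Haan and van de Pol (2018). Take a quantified Boolean formula $\exists V_0\forall V_1\exists V_2\cdots\psi$ with quantifier blocks $V_0,\dots,V_{b-1}$. The agents are $o,1,\dots,b-1$. The initial state is $I(P)$, where $P$ contains two atoms $p_x,p'_x$ for each variable $x$.

For $x\in V_0$, include the public announcement of $\neg p_x$, that is, a one-event action with this precondition. For $x\in V_j$ with $j\ge1$, include an action with two events that only agent $j$ confuses. Their preconditions are $\neg p'_x$ (the actual event) and $\neg p'_x\wedge\neg p_x$. The goal is
$$\bigwedge_{x\notin V_0}\Box_o\neg p'_x\ \wedge\ \Box_1\Diamond_2\cdots\psi[\Diamond_o p_x/x],$$
which has depth $b$.

A world $(w_0,\bar e)$ encodes the assignment that makes $x$ true iff no event in $\bar e$ excludes $p_x$. A plan fixes the values of $V_0$ through its public announcements. The first conjunct of the goal holds iff every other action has been used at least once. In that case, the $j$-successors of $(w_0,\bar e)$ realise all assignments to $V_j$ and leave the other variables unchanged. Hence a solution exists iff the quantified formula is true, and every solution is $b$-admissible. ∎

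## 5 A Matching Lower Bound

The exponent $b^2$ in Theorem 1 arises from about $b$ blocks, each storing $O(b)$ bits. We now show that a fixed task can store this much information and read it back within the bound. We use the familiar reading of quantifiers as S5 modalities (Venema 1995).

Fix a set $\mathcal V$ of five variables, each of which is also an agent, and let $\Gamma=2^{\mathcal V}$. A word $u\in\Gamma^n$ interprets each $X\in\mathcal V$ as the set of positions $\{j\mid X\in u_j\}$. An *$X$-variant* of $u$ is a word of the same length that interprets all other variables as $u$ does.

**Definition 2** (Cubes). Fix a formula $occ_e$ for each $e\in\Gamma\setminus\{\varnothing\}$. An *$n$-cube* in a model is a family of worlds $[u]$, for $u\in\Gamma^n$, such that:

1. the $X$-successors of $[u]$ are exactly the worlds $[u']$ with $u'$ an $X$-variant of $u$;
2. $[u]\models occ_e$ iff $e$ occurs in $u$.

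In a cube, $\Diamond_X$ quantifies over sets of positions. The statements $X=\varnothing$, $X\subseteq Y$, $X=Y$ and $X=Y\sqcup Z$ (disjoint union) each say that certain nonempty letters do not occur. We use them as abbreviations for conjunctions of formulas $\neg occ_e$.

Let $ge_1(X)$ be $X\ne\varnothing$. For $\ell\ge2$, choose two other variables $Y,Z$, and put
$$ge_\ell(X)=\Diamond_Y\Diamond_Z\bigl(X=Y\sqcup Z\ \wedge\ ge_{\lceil\ell/2\rceil}(Y)\ \wedge\ ge_{\lfloor\ell/2\rfloor}(Z)\bigr).$$
By induction, $ge_\ell(X)$ says that $|X|\ge\ell$. Therefore, for $m\ge1$, the formula
$$size_m=\Diamond_X\,ge_m(X)\wedge\neg\Diamond_X\,ge_{m+1}(X)$$
holds at a world of an $n$-cube iff $n=m$.

**Example 2.** Let $P_0=\{p_e\mid e\in\Gamma\setminus\{\varnothing\}\}$. The action $add$ has event set $\Gamma$ and actual event $\varnothing$. Agent $X$ confuses events that agree outside $X$. We put $pre(\varnothing)=\top$, and $pre(e)=\neg p_e$ otherwise.

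In $I(P_0)\otimes add^n$, every history $(w_0,u)$ survives, while $(w_{p_e},u)$ survives iff $e$ does not occur in $u$. So the worlds $(w_0,u)$ form an $n$-cube with $occ_e=\Box_o\neg p_e$. With this choice, $md(ge_\ell(X))\le2\lceil\log_2\ell\rceil+1$.

**Theorem 3** (Lower bound). *There is a purely epistemic S5 task $T$ with seven agents and two actions such that the following holds for all $b\ge11$ and $k=\lfloor(b-6)/5\rfloor$. The iteration of APPROX-IBDS with bound $b$ generates at least $2^{k^2}$ distinct states, and one of them has at least $2^{k^2}$ worlds.*

*Proof.* Let $cut$ have two events, which only a new agent $r$ confuses. The actual event $keep$ has precondition $\top$, and the event $reset$ has precondition $\bigwedge_{e\ne\varnothing}\neg occ_e$. Thus $md(cut)=1$. Let $T=(I(P_0),\{add,cut\},\bot)$. This task is unsolvable, so the iteration generates all of $\mathcal S_T(b)$.

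For $n_1,\dots,n_k\in\{1,\dots,2^k\}$, consider
$$\pi=cut\ add^{n_1}\ cut\ add^{n_2}\cdots cut\ add^{n_k}.$$
It is admissible, and it leaves the bound $b-k\ge4k+6$. Put $m_j=n_j+\dots+n_k$, and let $B_j$ consist of the last $m_j$ positions of $\{1,\dots,m_1\}$.

Write a history as $(w,u,c)$, with $u\in\Gamma^{m_1}$ and $c\in\{keep,reset\}^k$. Let $j(c)$ be the index of the last $reset$ in $c$, or 1 if there is none. Induction along $\pi$ shows that:

- $(w_0,u,c)$ survives iff all nonempty letters of $u$ lie in $B_{j(c)}$;
- $(w_{p_e},u,c)$ survives iff, in addition, $e$ does not occur in $u$.

Hence, for each $c$, the surviving histories $(w_0,u,c)$ form an $m_{j(c)}$-cube on the positions $B_{j(c)}$. Agent $r$ changes $c$ and keeps $w$ and $u$ fixed. So $(w_0,u,c)$ satisfies $\Diamond_r\,size_m$ iff there is a $j$ such that $m=m_j$ and all nonempty letters of $u$ lie in $B_j$. For $m\le k2^k$ we have $m+1\le4^k$, so this formula has depth at most $4k+3$.

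*Number of states.* At the actual world, all letters are empty. The formulas $\Diamond_r\,size_m$ therefore determine the set $\{m_1,\dots,m_k\}$. Since $m_1>\dots>m_k$, this set determines $n_1,\dots,n_k$. The $2^{k^2}$ choices thus yield distinct contractions.

*Size of states.* Take $n_1=\dots=n_k=2^k$. At the $X$-successors of the actual world, $X$ ranges over all sets of positions and the other variables are empty. At such a world, for $1\le\ell\le m_j$, consider
$$\Diamond_Y\bigl(Y\subseteq X\ \wedge\ ge_\ell(Y)\ \wedge\ \Diamond_X\Diamond_r\,size_{m_j}\bigr).$$
The last conjunct holds iff $Y\subseteq B_j$, because $\Diamond_X$ can make $X$ empty. So the formula says that $|X\cap B_j|\ge\ell$. Its depth is at most $4k+5$.

The vector $(|X\cap B_j|)_{j\le k}$ takes $(2^k+1)^k$ values. Hence the actual world has at least that many $X$-successors that are pairwise not $(4k+5)$-bisimilar. Every $(4k+6)$-bisimilar state must match them by distinct worlds. ∎

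## 6 The Cost of the Exact Mode

Theorem 1 relies on there being at most $b$ modal actions in a sequence. MIXED-IBDS lifts this restriction while its nodes are exact. We show that one modal action can record the *order* of events, and that the resulting states stay exact for a non-elementary number of steps.

### 6.1 Ordered Cubes

**Definition 3** (Ordered cubes). Fix, in addition, a formula $lt_{XY}$ for all distinct $X,Y\in\mathcal V$. A cube is *ordered* if, whenever $u$ interprets $X$ as $\{i\}$ and $Y$ as $\{j\}$ with $i\ne j$, we have $[u]\models lt_{XY}$ iff $i<j$.

Ordered cubes interpret monadic second-order logic on finite linear orders, with five variables in total. We represent a position $x$ by a singleton $X$, and translate as follows:

- $\exists x\,\phi$ becomes $\Diamond_X(ge_1(X)\wedge\neg ge_2(X)\wedge\phi)$;
- $\exists U\,\phi$ becomes $\Diamond_U\phi$;
- $x=y$ and $x\in U$ become $X=Y$ and $X\subseteq U$;
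- $x<y$ becomes $X\ne Y\wedge lt_{XY}$, and $x<x$ becomes $\bot$.

The translation has linear size, and it turns quantifier rank $d$ into modal depth at most $d+O(1)$.

The next two lemmas use the classical coding of nested sets by words (Stockmeyer 1974; Frick and Grohe 2004; see also Grohe and Schweikardt 2005). We give proofs because we need a fixed number of variables and only an additive loss in rank. A binary word is viewed as a linear order with a set $U$ marking its 1s.

**Lemma 5.** *For every $k$, there is a binary word of length $\mathrm{tow}(k)+1$ whose nonempty prefixes are pairwise distinguished by first-order sentences with three variables and rank at most $k+7$.*

*Proof.* Let $H_0=\{\varnothing\}$ and $H_{j+1}=2^{H_j}$, so that $|H_j|=\mathrm{tow}(j)$. For $A\in H_j$, let $c_j(A)$ be $01^j$ followed by the words $c_{j-1}(B)$ for $B\in A$, in any order. This lists a tree in preorder, writing a node of level $j$ as $01^j$.

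Let $node_j(x)$ say that $x$ carries 0 and is followed by a maximal run of exactly $j$ ones. Walking along successors expresses this with three variables and rank at most $j+2$. The parent of a node of level $j-1$ is the last preceding node of level $j$. So the children of a node $x$ of level $j$ are defined by
$$child_j(x,y)=x<y\wedge node_{j-1}(y)\wedge\neg\exists z\,(x<z<y\wedge node_j(z)).$$

Put $\chi_{0,\varnothing}=\top$. For $j\ge1$ and $A\in H_j$, let $\chi_{j,A}(x)$ be the conjunction, over $B\in H_{j-1}$, of
$$\exists y\,(child_j(x,y)\wedge\chi_{j-1,B}(y))$$
if $B\in A$, and of its negation otherwise. By induction, $\chi_{j,A}$ holds at a node of level $j$ iff that node codes $A$. With variables reused, it has three variables and rank at most $j+4$. The sentences $\exists x\,(node_j(x)\wedge\chi_{j,A}(x))$ thus distinguish $\mathrm{tow}(j)$ words at rank $j+5$.

Take $j=k+2$, and call two words equivalent if they satisfy the same three-variable sentences of rank at most $k+7$. There are at least $\mathrm{tow}(k+2)$ classes. There are fewer than $2^{\mathrm{tow}(k)+1}\le\mathrm{tow}(k+2)$ words of length at most $\mathrm{tow}(k)$. So some class has a shortest member of length greater than $\mathrm{tow}(k)$.

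The equivalence is compatible with concatenation, by the usual composition of strategies in the three-pebble game. If two distinct nonempty prefixes of that shortest member were equivalent, deleting the factor between them would give a shorter member. Its prefix of length $\mathrm{tow}(k)+1$ is therefore as required. ∎

**Lemma 6.** *There is a constant $\kappa$, depending only on the formulas $occ_e$ and $lt_{XY}$, with the following property. Let $[u]$ and $[u']$ be worlds of ordered cubes, possibly in different models. If $u\ne u'$ and both words have length at most $\mathrm{tow}(k)$, then $[u]\not\sim_{k+\kappa}[u']$.*

*Proof.* Let $\zeta$ be the word from Lemma 5. Taking Boolean combinations, we obtain mutually exclusive three-variable sentences $\tau_1,\dots,\tau_{|\zeta|}$ of rank at most $k+7$, such that the prefix of $\zeta$ of length $j$ satisfies $\tau_j$.

Let $\tau_j(x)$ be $\tau_j$ relativised to positions at most $x$, where $x$ is a fourth variable. The set $U$ is the fifth. For $1\le\ell\le|\zeta|$, put
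$$pos_\ell(y)=\exists U\bigwedge_{j=1}^{\ell}\exists x\,(x\le y\wedge\tau_j(x)).$$
Here $y$ is one of the three variables that are bound again inside $\tau_j(x)$.

This formula holds iff $y\ge\ell$. If it holds, its $\ell$ witnesses are distinct by mutual exclusivity. Conversely, if $y\ge\ell$, let $U$ spell $\zeta$ on the first $\ell$ positions. By renaming, any of the five variables can play the role of $y$.

If $|u|<|u'|$, then $\exists y\,pos_{|u'|}(y)$ separates the two words, and the case $|u'|<|u|$ is symmetric. Otherwise, the words differ on some variable $X$ at some position $j$. Choosing $y$ different from $X$, we separate them by
$$\exists y\,(y\in X\wedge pos_j(y)\wedge\neg pos_{j+1}(y)).$$
Both formulas translate to modal depth $k+O(1)$. ∎

### 6.2 Staying Exact

The following criterion uses only the minimality of contractions. It is therefore independent of how their edges are chosen.

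**Lemma 7.** *Suppose that every world of $s$ is reachable from the actual world in at most $\delta$ steps, and that no two distinct worlds of $s$ are $h$-bisimilar. If $b\ge\delta+h+1$, then $\lfloor s\rfloor_b$ is isomorphic to $s$.*

*Proof.* By the forth condition, each world $x$ of $s$ has a partner $x'$ in $\lfloor s\rfloor_b$ with $x\sim_{h+1}x'$. We choose the actual world as partner of the actual world. The map $x\mapsto x'$ preserves labels. It is injective by the assumption on $\sim_h$, and hence surjective by Proposition 2.

If $y$ is an $i$-successor of $x$, then $x'$ has an $i$-successor $z'\sim_h y$. This gives $z\sim_h y$, and so $z=y$. Conversely, if $y'$ is an $i$-successor of $x'$, then $x$ has an $i$-successor $z\sim_h y'$, and again $z=y$. ∎

**Theorem 4** (Exact mode). *There are a constant $C$, an S5 state $s_0$ with six agents, and purely epistemic S5 actions $add^<$ and $fin$ such that:*

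1. *On $(s_0,\{add^<\},\bot)$, the iteration with bound $b\ge C$ generates $b+1$ nodes in APPROX-IBDS, and at least $\mathrm{tow}(b-C)$ nodes in MIXED-IBDS.*
2. *For each $m\ge C$, there is a goal $\phi_m$ of size $O(m)$ such that both algorithms return the one-action plan $fin$ on $(s_0,\{add^<,fin\},\phi_m)$. Over all iterations, APPROX-IBDS generates at most seven nodes, each with $O(1)$ worlds. MIXED-IBDS generates at least $\mathrm{tow}(m-C)$ nodes.*

*Proof.* Let $P$ consist of $P_0$, an atom $p_{XY}$ for all distinct $X,Y\in\mathcal V$, and one more atom $p_*$. Put $s_0=I(P)$, and keep $occ_e=\Box_o\neg p_e$. The action $add^<$ is $add$ with the precondition of each $e\ne\varnothing$ strengthened to
$$\neg p_e\ \wedge\bigwedge_{Y\in e,\ X\ne Y}\bigl(p_{XY}\to X=\varnothing\bigr).$$
Its modal depth is 1. Let $s_n=s_0\otimes(add^<)^n$. Induction on $n$ shows that, for $u\in\Gamma^n$:

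- $(w_0,u)$ and $(w_{p_*},u)$ always survive;
- $(w_{p_e},u)$ survives iff $e$ does not occur in $u$;
- $(w_{p_{XY}},u)$ survives iff there are no $i<j$ with $X\in u_i$ and $Y\in u_j$.

For the last item, note that the precondition at step $j$ evaluates $X=\varnothing$ on the first $j-1$ letters. So the worlds $(w_0,u)$ form an ordered $n$-cube with $lt_{XY}=\Box_o\neg p_{XY}$.

Let $\kappa$ be given by Lemma 6, and put $C=\kappa+8$. Let $b\ge C$, $k=b-C$ and $n\le\mathrm{tow}(k)$. Every world of $s_n$ is reachable in six steps, one for each variable and one for $o$.

Suppose that $(w,u)\sim_{k+\kappa+1}(w',u')$ in $s_n$. The labels give $w=w'$. Each of the two worlds has exactly one $o$-successor with empty label, so $(w_0,u)\sim_{k+\kappa}(w_0,u')$. Lemma 6 then gives $u=u'$.

Lemma 7 now applies with $\delta=6$ and $h=k+\kappa+1$. Together with Lemma 6 applied to the actual worlds, it yields:

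$(*)$ For $n\le\mathrm{tow}(b-C)$, we have $\lfloor s_n\rfloor_b\sim s_n$, and these contractions are pairwise distinct.

*Part 1.* APPROX-IBDS lowers the bound by one at each step, so it generates $b+1$ nodes. In MIXED-IBDS, the root is exact by $(*)$. If $(\lfloor s_n\rfloor_b,b)$ is exact, its update is bisimilar to $s_{n+1}$, so its child is $(\lfloor s_{n+1}\rfloor_b,b)$. By $(*)$, this child is new and exact whenever $n+1\le\mathrm{tow}(b-C)$.

*Part 2.* Fix distinct $X,Y\in\mathcal V$. Let $fin$ be the public announcement of $\Box_X\Box_Y\neg p_*$, which has depth 2. Let $\phi_m=\Box_o\Box_X\Box_o\Box_X\cdots\neg p_*$, with $m$ boxes. No $s_n$ satisfies $\phi_m$, because its actual world has an $o$-successor satisfying $p_*$ and all its relations are reflexive. On the other hand, $fin$ deletes $w_{p_*}$ from $s_0$, so it is a solution.

The action $fin$ is first allowed at bound $m+2$. Both algorithms therefore fail at bounds $m$ and $m+1$, and return $fin$ at bound $m+2$. In these three iterations, APPROX-IBDS generates at most 1, 2 and 4 nodes. Each results from at most two updates of a fixed state by fixed actions, and so has $O(1)$ worlds.

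At bound $m+1$, MIXED-IBDS allows $add^<$ at every exact node. It therefore follows the path from Part 1 with $b=m+1$. ∎

BBM's implementation retains exact nodes between iterations. This does not affect the theorem, because the long path is generated within a single iteration. In the opposite direction, the gap is much smaller.

**Corollary 1.** *If MIXED-IBDS solves a purely epistemic task $T$ within time $t\ge|T|$, then APPROX-IBDS solves it in time $2^{t^{O(1)}}$.*

*Proof.* There is a solution of length at most $t$. By completeness, APPROX-IBDS succeeds by the bound $t^2+t$. Apply Theorem 1 to each iteration. ∎

## 7 Non-Commuting Effects

Finally, we show that commutativity is the exact condition on effects behind Theorem 1. Any failure of it lets a propositional action reveal the order of events. This is analogous to a result of Margolis and Pin (1984): iterating the power operation on a non-commutative variety of finite monoids yields all finite monoids.

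**Theorem 5** (Non-commuting effects). *Let $f$ and $g$ be effects that do not commute. There are a set of agents, a one-world S5 state $s_0$, and a propositional S5 action $\alpha$ with all effects in $\{\mathrm{id},f,g\}$, such that $T=(s_0,\{\alpha\},\bot)$ satisfies $|\mathcal S_T(b)|\ge\mathrm{tow}(b-O(1))$. Moreover, deciding whether $(s_0,\{\alpha\},\phi_g)$ is solvable, given only $\phi_g$, is non-elementary.*

*Proof.* Choose a label $\lambda$ with $g(f(\lambda))\ne f(g(\lambda))$, where one side may be undefined. If each of $f(\lambda)$ and $g(\lambda)$ were undefined or equal to $\lambda$, the two sides would agree. So, by symmetry, we may assume that $\mu=f(\lambda)$ is defined and differs from $\lambda$. We identify each label with the conjunction of literals describing it.

Let the single world of $s_0$ have label $\lambda$. The events of $\alpha$ are the pairs $(e,\eta)\in\Gamma\times\{\mathrm{id},f,g\}$, where $(e,\eta)$ has effect $\eta$. The actual event is $(\varnothing,\mathrm{id})$. Agent $X\in\mathcal V$ confuses $(e,\mathrm{id})$ and $(e',\mathrm{id})$ when $e$ and $e'$ agree outside $X$. For each $e\in\Gamma$ and $\eta\in\{f,g\}$, a further agent $a(e,\eta)$ confuses $(e,\mathrm{id})$ with $(e,\eta)$. No other distinct events are confused.

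In $s_0\otimes\alpha^n$, let $[u]$ be the history with events $(u_j,\mathrm{id})$. These worlds form an $n$-cube with $occ_e=\Diamond_{a(e,f)}\mu$. Indeed, if $e$ occurs in $u$, switching the effect at one occurrence to $f$ gives the label $\mu$. Otherwise, the only $a(e,f)$-successor is $[u]$ itself.

Now let $e\ne e'$ each occur exactly once in $u$. Write 1 for $a(e,f)$ and 2 for $a(e',g)$. From $[u]$, these agents reach at most four worlds, which we call $x_{00}=[u]$, $x_{10}$, $x_{01}$ and $x_{11}$. Agent 1 varies the first index, and agent 2 the second. The first three worlds have labels $\lambda$, $\mu$ and $g(\lambda)$. The label of $x_{11}$ is $g(f(\lambda))$ if $e$ comes first, and $f(g(\lambda))$ otherwise. A world is absent when its label is undefined.

*Case 1: $g(\lambda)=\lambda$.* Then $f(g(\lambda))=\mu\ne g(f(\lambda))$. The formula $\Box_2\Diamond_1\mu$ holds at $[u]$ iff $x_{11}$ is present with label $\mu$. This happens iff $e'$ comes first.

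*Case 2: $g(\lambda)$ is undefined or differs from $\lambda$.* Let $\nu$ be a defined value among $g(f(\lambda))$ and $f(g(\lambda))$. Consider
$$\Diamond_1\bigl(\mu\wedge\Diamond_2(\nu\wedge\neg(\mu\wedge\Diamond_1\lambda))\bigr).$$
The first step must lead to $x_{10}$, and that world satisfies $\mu\wedge\Diamond_1\lambda$. The world $x_{11}$ never satisfies this conjunction: if its label is $\mu$, its 1-successors have labels $\mu$ or $g(\lambda)$. So the formula holds at $[u]$ iff $x_{11}$ is present with label $\nu$. This happens for exactly one of the two orders.

In either case, negating if necessary, we obtain a formula $\theta_{e,e'}$ that holds at $[u]$ iff $e$ comes first. If $X$ and $Y$ are distinct singletons, the letters containing them are distinct and occur once each. The cube is therefore ordered by
$$lt_{XY}=\bigvee_{e\ni X,\ e'\ni Y,\ e\ne e'}\bigl(occ_e\wedge occ_{e'}\wedge\theta_{e,e'}\bigr).$$

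Every sequence $\alpha^n$ is $b$-admissible in $T$. For $b\ge\kappa$, Lemma 6 shows that the states $s_0\otimes\alpha^n$ with $n\le\mathrm{tow}(b-\kappa)$ are pairwise not $b$-bisimilar. This proves the first claim.

For the second, satisfiability of three-variable first-order sentences on finite binary words is non-elementary (Stockmeyer 1974). Such a sentence $\phi$ has a nonempty model iff some $s_0\otimes\alpha^n$ satisfies the translation of $\exists U(\phi\wedge\exists x\,x=x)$. ∎

Combining Theorems 1 and 5 gives a dichotomy.

**Corollary 2.** *Fix a finite set of atoms and a set $\mathcal F$ of effects containing the identity. Consider the tasks, with any number of agents, whose propositional actions have all their effects in $\mathcal F$. If the members of $\mathcal F$ commute pairwise, each such task has $|\mathcal S_T(b)|\le2^{O(b^2)}$. Otherwise, one such S5 task has $|\mathcal S_T(b)|\ge\mathrm{tow}(b-O(1))$.*

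## 8 Discussion

Our results locate the source of the tower in the ability to observe the order of actions that cost no depth. When these actions commute, a contracted state can only count them. Order becomes observable through non-commuting effects, or through modal preconditions when the exact mode makes them free.

This suggests a safeguard for MIXED-IBDS: generate a child in exact mode only if the sequence leading to it has modal depth at most some cap $D$, and treat it as inexact otherwise. Every node then has a state $\lfloor s_0\otimes\pi\rfloor_h$ with $h\le b$ and $md(\pi)\le D+b$. On a fixed commutative task, the count in Theorem 1, taken with bound $D+2b$, limits the number of these states to $2^{O((D+b)^2)}$. A cap linear in $b$ thus restores the $2^{O(b^2)}$ guarantee. We have not tested its effect on benchmarks.

Theorems 3 and 4 are worst-case statements about the two algorithms, whereas Theorem 2 and the last part of Theorem 5 concern the decision problems. We have not optimised the number of agents, and we leave open whether the same growth rates can be attained with two S5 agents.
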